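# Flow Matching Reinforcement Learning from Scratch at Any Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow policies are commonly trained by reinforcement learning (RL) on SDE rollouts and deployed with an ODE. Existing justifications require either a velocity that stays near an accurate pretrained model or one particular "memoryless" noise schedule. We remove both requirements. We replace the usual KL penalty by a penalty with an additional divergence term. For every noise schedule, the unique optimum is then the flow matching velocity of the optimal regularized policy, and no other penalty of the same form has this property. Our main theorem shows that policy mirror descent on this objective drives the flow matching error to the optimal policy to zero, from any initialization and in a discounted MDP. For the Flow-GRPO family of schedules, convergence is geometric, at a rate independent of the dimension and the reward. At or below the memoryless noise level, the dependence of this rate on the noise is optimal for the method up to a factor of two in the exponent. For Lipschitz networks, the return of the deployed ODE converges as well.

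## 1 Introduction

Flow matching models generate images and robot actions by integrating a learned velocity field. To fine-tune them by policy gradient, Flow-GRPO (Liu et al., 2025), DanceGRPO (Xue et al., 2025) and related methods replace the sampling ODE by an SDE during training. The two samplers have the same marginals when the velocity is an exact flow matching velocity. RL does not generally preserve this property.

Su et al. (2026) unify these methods and ask when an improvement of the SDE carries over to the ODE. They bound the distance between the samplers at iteration $k$ by $\delta_k=O(\sqrt{\epsilon_k})$, where $\epsilon_k$ is the flow matching error relative to the pretraining data. For rewards bounded by $R$, an SDE gain $\Delta_k$ then gives an ODE gain of at least $\Delta_k-2R(\delta_k+\delta_{k+1})$. They leave training from scratch open.

The difficulty is already present in fine-tuning. Their proof also places each SDE law within total variation $\delta_k$ of the same reference law. Hence $\Delta_k\le 2R(\delta_k+\delta_{k+1})$, and the guaranteed gain is never positive. A useful theorem must let the velocity move far from its initial value while something else restores the duality between the samplers. The usual path KL penalty does this only for the memoryless schedule (Domingo-Enrich et al., 2024).

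We show that a different penalty does it for every schedule. Small flow matching error then becomes a consequence of training, with the error measured against the optimal policy.

**Contributions.**

- **An exact objective for every schedule.** We give a penalty, computed along SDE rollouts, that equals the terminal KL divergence plus the squared violation of diffusion–flow duality. The training regret of any Lipschitz network bounds its ODE–SDE mismatch (Theorem 4.1). The penalty is the only exact one of its form (Theorem 4.2).
- **Global convergence from scratch.** Policy mirror descent reduces the flow matching error to the optimal policy from any initialization, with explicit rates and a matching lower bound (Theorem 4.3). No concavity of the reward is needed.
- **Transfer to deployment.** The return of the deployed ODE converges to that of the optimal regularized policy, including in an environment MDP (Theorem 4.4).

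**Related Works.** Appendix A discusses earlier work and identifies the known ingredients.

**Organization.** Section 2 fixes notation. Section 3 defines the objective and the update. Section 4 states the results, and Section 5 discusses their limits. Appendix B gives the algorithm, and Appendices C and D give the proofs.

**Table 1.** Guarantees for our objective under the schedules listed by Su et al. (2026). The table assumes a terminal reward, the largest permitted step and negligible fitting error.

| Schedule $\lambda_t$ | Used by | Noise ratio $\kappa$ | ODE return gap after $N$ steps |
|---|---|---|---|
| $a(1-t)/t$ | Flow-GRPO, Flow-SDE | $a/2$ | $\tilde O\big((1-\min\{\kappa,1/\kappa\}^2)^{N/2}\big)$ |
| $a(1-t)$ | FMPO-CPPO | $at/2$ | $O(N^{-1/3})$, averaged over iterates |
| Constant, with early stopping | DanceGRPO | $\lambda t/(2-2t)$ | $O(N^{-1/3})$, averaged over iterates |

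## 2 Preliminaries

**Flow Matching SDE Inference.** For the linear path and a velocity $u$, the deployed sampler is $dX=u\,dt$. The training sampler is

$$dX_t=\Big[(1+\kappa)\,u(X_t,t)-\frac{\kappa}{t}X_t\Big]dt+\sqrt{\lambda_t}\,dW_t,\qquad \kappa=\frac{\lambda_t\,t}{2(1-t)} .$$

The memoryless schedule is $\kappa\equiv1$.

We change variables so that the Gaussian $\varphi=\mathcal N(0,I_d)$ is stationary. Put $\varsigma_t^2=t^2+(1-t)^2$, $Y=X/\varsigma_t$ and $\tau=\log(t/\varsigma_t)$, so that $\dot\tau=(1-t)/(t\varsigma_t^2)$. Define $v$ by

$$u(x,t)=(\dot\varsigma_t/\varsigma_t)\,x+\varsigma_t\dot\tau\,v_\tau(x/\varsigma_t).$$

On $\tau\in(-\infty,0]$ the samplers become

$$dY=v_\tau(Y)\,d\tau, \tag{2.1}$$

$$dY=\big[(1+\kappa_\tau)v_\tau(Y)-\kappa_\tau Y\big]d\tau+\sqrt{2\kappa_\tau}\,dW. \tag{2.2}$$

The action is $Y_0$. Under early stopping we shift $\tau$ so that the final time is $0$. Time integrals run over $(-\infty,0]$ unless limits are shown.

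Write $\operatorname{div}_\varphi v=\nabla\!\cdot v-y\cdot v$. Let $\mathcal L=\operatorname{div}_\varphi\nabla$ be the Ornstein–Uhlenbeck generator and $\mathsf P$ its semigroup.

**Noise Schedules.** A *schedule* is a positive, bounded $C^1$ function $\kappa$ with $\int w_\tau e^{2\tau}d\tau<\infty$. Here and below,

$$w_\tau=\frac{(1+\kappa_\tau)^2}{4\kappa_\tau}\ge1,\qquad m_\tau=\min_{\tau\le\sigma\le0}\min\{\kappa_\sigma,1/\kappa_\sigma\},\qquad m=\inf_\tau m_\tau\in[0,1].$$

All schedules in Table 1 qualify. The total noise $\int\kappa\,d\tau$ may be finite or infinite.

**Policies.** A continuous field $v$ is *admissible* if it is $C^1$ in $y$, both $v$ and $\nabla v$ are bounded on compact time intervals, and $\int w_\tau\|v_\tau\|_\infty^2d\tau<\infty$.

Its path law $Q^v$ is the Girsanov transform of the stationary solution of (2.2) with $v=0$. Novikov's condition holds by admissibility. Write $\mathbb E^v$ for expectation under $Q^v$, $q^v_\tau$ for the marginals, and $f^v_\tau=\log(dq^v_\tau/d\varphi)$. Girsanov's theorem gives

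$$D(v'\|v):=\mathrm{KL}(Q^{v'}\|Q^v)=\int w_\tau\,\mathbb E^{v'}|v'_\tau-v_\tau|^2\,d\tau. \tag{2.3}$$

It also gives $\mathrm{KL}(q^v_\tau\|\varphi)\to0$ as $\tau\to-\infty$.

A *network* is a smooth field with compact support in $(-\infty,0]\times\mathbb R^d$. An example is any smooth neural network times a cutoff. No constant below depends on the size of the support.

Let $\rho^v$ be the terminal law of (2.1) started from $\varphi$. We call $v$ *$(L,M)$-Lipschitz* if $\int\mathrm{Lip}(v_\tau)\,d\tau\le L$ and $\|v_\tau\|_\infty\le Me^\tau$.

**Flow Matching Velocities.** Let $\psi$ be bounded and smooth with bounded derivatives, and let $\pi^\psi\propto e^\psi\varphi$. The linear path with target $\pi^\psi$ has marginals and velocity

$$\pi^\psi_\tau\propto(\mathsf P_{-\tau}e^\psi)\,\varphi,\qquad v^\psi_\tau=\nabla\log\mathsf P_{-\tau}e^\psi .$$

Since $\nabla\mathsf P_{-\tau}=e^\tau\mathsf P_{-\tau}\nabla$, we have $\|v^\psi_\tau\|_\infty\le e^\tau\mathrm{Lip}(\psi)$. Thus $v^\psi$ is admissible.

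**Markov Decision Processes.** The environment has actions in $\mathbb R^d$, transition kernel $P$, reward $R\in[0,1]$, discount $\gamma\in[0,1)$ and initial law $d_0$. The return of a policy $\pi$ is $J(\pi)$. Generation with a terminal reward is the case $\gamma=0$.

For measurable $V$ with values in $[0,1/(1-\gamma)]$, we assume that $R(s,\cdot)+\gamma PV(s,\cdot)$ is smooth, with derivative bounds uniform in $s$ and $V$. Let $\ell$ bound its Lipschitz constant. This holds for arbitrary rewards and dynamics if the actuator adds Gaussian noise of any fixed variance. All fields are taken to be measurable in $s$.

Fix a temperature $\alpha>0$. The optimal policy with KL regularization towards $\varphi$ is $\pi^\star(\cdot|s)=\pi^{\psi^\star(s,\cdot)}$, where

$$\psi^\star=(R+\gamma PV^\star)/\alpha,\qquad V^\star(s)=\alpha\log\int e^{\psi^\star(s,\cdot)}d\varphi\in\big[0,\tfrac1{1-\gamma}\big].$$

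Write $v^\star$ for its flow matching velocity, $\pi^\star_\tau$ for its marginals, and $P^\star$ for its state transition kernel.

## 3 Flow Reinforcement Learning via a Duality Penalty

### 3.1 The Training Objective

Define the *duality penalty* and the training objective by

$$\Omega(v)=\int\mathbb E^v\Big[\kappa_\tau|v_\tau|^2-(1-\kappa_\tau)\operatorname{div}_\varphi v_\tau\Big]d\tau,\qquad \Phi_\psi(v)=\mathbb E^v\psi(Y_0)-\Omega(v). \tag{3.1}$$

For a terminal reward $r$, take $\psi=r/\alpha$.

At $\kappa=1$, the penalty is the usual path KL divergence $D(v\|0)$. At $\kappa=0$, its integrand is the change-of-variables formula for the ODE log-likelihood. For every $\kappa$, it is a running cost along the rollouts that existing methods already collect. Its policy gradient needs neither reward derivatives nor backpropagation through the sampler.

**Remark 3.1 (Fine-Tuning).** Let $v^{\rm ref}=v^{\psi_0}$ be an exact pretrained velocity, and put $z=v-v^{\rm ref}$. Lemmas C.1 and C.3 give

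$$\Omega(v)-\mathbb E^v\log\frac{d\pi^{\psi_0}}{d\varphi}(Y_0)=\int\mathbb E^v\Big[\kappa|z|^2-(1-\kappa)\big(\operatorname{div}_\varphi z+v^{\rm ref}\!\cdot z\big)\Big]d\tau .$$

The right side needs only the reference velocity. Using it as the penalty makes the target proportional to $e^{r/\alpha}\pi^{\psi_0}$.

### 3.2 Flow Matching Policy Optimization

We optimize (3.1) by mirror descent, with the KL divergence of the whole inference chain as the proximal term. For a network $v$, let $f=f^v$, and define its *duality defect* $e=v-\nabla f$. This is the difference between the score that the velocity implies and the true score of its rollouts.

The surrogate at $v$ with step size $\eta$ is

$$\mathcal S(v')=\mathbb E^{v'}\Big[(\psi-f_0)(Y_0)-\int\kappa\big(2v'\!\cdot e+2\operatorname{div}_\varphi e-|e|^2\big)d\tau\Big]-\frac1\eta D(v'\|v). \tag{3.2}$$

The expectation is the linearization of $\Phi_\psi$ in the path law, as (D.2) shows. Lemma D.1 shows that $\mathcal S$ has a unique maximizer $v^+$.

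Algorithm 1 computes $v^+$ at each state, backs up the critic, and fits a new network to $v^+$.

## 4 Theoretical Analysis

Section 4.1 concerns the objective and applies to any training method. Section 4.2 concerns Algorithm 1.

### 4.1 Correctness

Define the training regret $G(v)=\log\int e^\psi d\varphi-\Phi_\psi(v)$.

**Theorem 4.1 (Correctness for Every Schedule).** Fix any schedule and any admissible $v$.

**(a)** The regret is the terminal error plus the duality defect:

$$G(v)=\mathrm{KL}(q^v_0\|\pi^\psi)+\int\kappa\,\mathbb E^v|v-\nabla f^v|^2d\tau .$$

**(b)** The regret is comparable to the on-policy flow matching error:

$$\int m_\tau\,\mathbb E^v|v-v^\psi|^2d\tau\ \le\ G(v)\ \le\ \frac4{(1+m)^2}\,D(v\|v^\psi).$$

In particular, $v^\psi$ is the unique maximizer of $\Phi_\psi$. For constant $\kappa$, the two bounds are $m$ and $1/m$ times $\int\mathbb E^v|v-v^\psi|^2d\tau$. Both constants are sharp when $d\ge2$.

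**(c)** If $v$ is an $(L,M)$-Lipschitz network, then

$$W_2(\rho^v,q^v_0)\le e^L\inf_{\sigma\le0}\Big\{(2+\|\kappa\|_\infty)Me^\sigma+\Big(G(v)\int_\sigma^0\kappa\,d\tau\Big)^{1/2}\Big\}.$$

*Proof.* See Appendix C.2. ∎

Thus any method that attains small training regret also makes the two samplers agree, however far it moves from its initialization. The coefficients of the penalty are forced.

**Theorem 4.2 (Uniqueness of the Penalty).** Let $A_\tau$ and $C_\tau$ be bounded $C^1$ functions. Suppose that, for every $\psi$, the field $v^\psi$ maximizes

$$\mathbb E^v\psi(Y_0)-\int\mathbb E^v\big[A|v|^2-C\operatorname{div}_\varphi v\big]d\tau$$

over admissible fields. Then $A=\kappa$ and $C=1-\kappa$.

*Proof.* See Appendix C.3. ∎

Setting $C=0$ forces $\kappa\equiv1$, in agreement with Domingo-Enrich et al. (2024). Within this family, the need for memoryless noise comes entirely from omitting the divergence term.

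### 4.2 Convergence from Scratch and SDE-to-ODE Performance Transfer

Define a state distribution and a norm by

$$d^\star=(1-\sqrt\gamma)\sum_{j\ge0}\gamma^{j/2}d_0(P^\star)^j,\qquad \|z\|_\star^2=\mathbb E_{s\sim d^\star}\int w_\tau\,\mathbb E_{\pi^\star_\tau(\cdot|s)}|z_\tau|^2d\tau .$$

For the networks $v_k$ and exact updates $v_k^+$ of Algorithm 1, put

$$\epsilon_k=\|v_k-v^\star\|_\star,\qquad \bar\epsilon_k^{\,2}=\mathbb E_{s\sim d^\star}\int m_\tau\,\mathbb E_{\pi^\star_\tau}|v_k-v^\star|^2d\tau,\qquad \zeta_k=\|v_{k+1}-v_k^+\|_\star .$$

Both $\epsilon_k^2$ and $\bar\epsilon_k^{\,2}\le\epsilon_k^2$ are time-weighted flow matching losses whose data distribution is the optimal policy. The fitting errors $\zeta_k$ can be made arbitrarily small, because networks are dense in this norm.

**Theorem 4.3 (Global Convergence from Scratch).** Fix any schedule, any initial network with $\epsilon_0<\infty$, and any step size $0<\eta\le(1+m)^2/4$. Set

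$$\mu=\frac{4m^2}{(1+m)^2},\qquad \theta=\max\{\sqrt\gamma,\ 1-\eta\mu\},\qquad E=\Big(\epsilon_0^2+\frac{\eta}{\alpha(1-\gamma)}\Big)^{1/2}.$$

**(a)** For every schedule,

$$\frac1N\sum_{k<N}\bar\epsilon_k^{\,2}\le\frac{\big(E+\sum_{k<N}\zeta_k\big)^2}{\eta N}.$$

**(b)** If $m>0$, then

$$\epsilon_N\le\theta^{N/2}E+\sum_{k<N}\theta^{(N-1-k)/2}\zeta_k .$$

At the largest step size, $\theta=\max\{\sqrt\gamma,1-m^2\}$.

**(c)** Suppose $\kappa\le1$ is constant. Let $c_0$ be the $\|\cdot\|_\star$-distance from $v_0$ to the fields that are gradients in $y$. Then, for every reward,

$$\epsilon_N\ge(1-\eta\mu)^Nc_0-\sum_{k<N}\zeta_k .$$

*Proof.* See Appendix D.2. ∎

For $\gamma=0$, constant $\kappa\le1$ and the largest step, parts (b) and (c) place the decay rate between $(1-\kappa^2)^N$ and $(1-\kappa^2)^{N/2}$ whenever $c_0>0$. Memoryless noise gives the fastest rate, and less noise costs only a factor of order $\kappa^{-2}$ in iterations.

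**Theorem 4.4 (Transfer to ODE Deployment).** If $v_k$ is $(L,M)$-Lipschitz at every state, with $M\ge\ell/\alpha$, then

$$|J(\rho^{v_k})-J(\pi^\star)|\le\frac{\ell e^L}{1-\sqrt\gamma}\,\inf_{\sigma\le0}\Big\{2Me^\sigma+\bar\epsilon_k\Big(\int_\sigma^0\frac{d\tau}{m_\tau}\Big)^{1/2}\Big\}.$$

For every schedule, the right side tends to zero with $\bar\epsilon_k$. It is $O\big(\epsilon_k\sqrt{\log(1/\epsilon_k)}\big)$ if $m>0$, and $O(\bar\epsilon_k^{\,2/3})$ if $\kappa_\tau\asymp e^\tau$.

*Proof.* See Appendix D.3. ∎

Together, Theorems 4.3 and 4.4 give Table 1.

**Remark 4.1 (The Lipschitz Hypothesis).** Su et al. (2026) also assume uniformly Lipschitz networks. Here that hypothesis is needed only for exactly zero deployment noise. If $v_k$ is sampled with any constant noise ratio $\kappa'>0$, then (2.3) and data processing give

$$\mathbb E_{s\sim d^\star}\mathrm{KL}(\pi^\star\|q_0)\le\frac{(1+\kappa')^2}{4\kappa'}\,\epsilon_k^2 .$$

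This bound tends to zero even for $\kappa'=\epsilon_k$.

## 5 Discussion and Conclusion

Training a flow policy on SDE rollouts and deploying its ODE requires neither pretraining nor memoryless noise. With the penalty (3.1), the training regret includes the violation of diffusion–flow duality. Mirror descent reduces the flow matching loss of the optimal policy, although its exact update never samples from that policy.

The results have three limits.

- Inference is in continuous time, so the discretization error of few-step samplers is not included.
- The updates are population-level. As is usual for policy mirror descent, fitting errors are measured under the optimal policy. Controlling them from samples requires coverage, so the theorems do not remove the cost of exploration.
- We report no experiments, and we do not analyze the variance of estimating the divergence term.

---

# Appendix

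## A Related Works

**SDE Training and ODE Deployment.** The setting and the question of training from scratch come from Su et al. (2026). Montenegro et al. (2024) bound the loss from switching off exploration noise by the noise level times a Lipschitz constant. That bound does not vanish at fixed noise.

Domingo-Enrich et al. (2024) identify the memoryless schedule for fine-tuning with the path KL penalty. One can also change the deployed ODE to the probability flow of a Doob transform; see, for example, Dandapanthula and Boffi (2026). Blessing et al. (2026) train flow policies by fixed-point flow matching. We keep both samplers of Su et al. and change only the penalty.

**Forward–Backward Objectives.** At $\kappa=1$, (3.1) is the objective of diffusion samplers (Berner et al., 2022; Vargas et al., 2023), used for RL by Celik et al. (2025). At $\kappa=0$, it is the objective of a continuous normalizing flow (Chen et al., 2018).

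In general, $G$ can be read as the KL divergence between (2.2) and a backward diffusion from $\pi^\psi$ with drift $(\kappa-1)v-\kappa y$. Divergences between forward and backward diffusions, including their divergence terms, are known (Huang et al., 2021; Richter and Berner, 2024; Vargas et al., 2024). Theorem 4.1(a) is an instance of that calculus. Vargas et al. (2024) tie the two drifts through a prescribed path of densities, whereas we tie them through the velocity–score relation. To our knowledge, the comparison in Lemma C.4, the uniqueness theorem and the convergence theorems are new.

**Mirror Descent.** Mirror descent on path laws is studied by Bai et al. (2026) and applied to generative policies by Gong et al. (2026). We use the relative smoothness argument of Bauschke et al. (2017) and Lu et al. (2018). Our potential function for MDPs follows Lan (2023). The new step is to prove that $\Omega$ is convex and relatively smooth with dimension-free constants, although its running cost contains a derivative of the control.

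## B Algorithm

**Algorithm 1** (Policy Mirror Descent with the Duality Penalty).

*Input:* a schedule $\kappa$, a temperature $\alpha$, a step size $\eta$, and any network $v_0(\cdot|s)$.

Set $V_0=0$. For $k=0,1,\dots$ and each state $s$:

1. Set $\psi_k=\big(R(s,\cdot)+\gamma PV_k(s,\cdot)\big)/\alpha$.
2. Let $v_k^+$ maximize (3.2) with $v=v_k$ and $\psi=\psi_k$.
3. Set $V_{k+1}(s)=\max\{0,\ \alpha\Phi_{\psi_k}(v_k^+)\}$.
4. Fit a network $v_{k+1}$ to $v_k^+$.

## C Proofs of Theorems 4.1 and 4.2

### C.1 Preliminaries

We use the entropy production formula for diffusions with finite relative entropy. It follows by computing $\mathrm{KL}(Q^v\|Q^0)$ in both directions of time.

**Lemma C.1 (Föllmer, 1985; Cattiaux et al., 2023).** Let $v$ be admissible and $F=dq^v_\tau/d\varphi$. For almost every $\tau$, $F$ is weakly differentiable. The field $\nabla f^v:=\nabla F/F$ is square integrable under $q_\tau^v\,d\tau$ on compact time intervals. For $\sigma<\tau$,

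$$\mathrm{KL}(q^v_\tau\|\varphi)-\mathrm{KL}(q^v_\sigma\|\varphi)=\int_\sigma^\tau\mathbb E^v\big[(1+\kappa)v\cdot\nabla f^v-\kappa|\nabla f^v|^2\big]. \tag{C.1}$$

We record two consequences. First, Young's inequality gives $(1+\kappa)v\cdot\nabla f^v\le2w|v|^2+\frac\kappa2|\nabla f^v|^2$. Hence $\int\kappa\,\mathbb E^v|\nabla f^v|^2<\infty$, and (C.1) extends to $\sigma=-\infty$.

Second, integration by parts with a cutoff gives, for almost every $\tau$,

$$\mathbb E^v\operatorname{div}_\varphi\xi=-\mathbb E^v[\xi\cdot\nabla f^v]\qquad\text{for all }\xi\in C_b^1 . \tag{C.2}$$

Thus $\Omega(v)=\int\mathbb E^v[\kappa|v|^2+(1-\kappa)v\cdot\nabla f^v]$, and this integral converges absolutely. Subtracting (C.1) yields

$$\Omega(v)=\mathrm{KL}(q_0^v\|\varphi)+\int\kappa\,\mathbb E^v|v-\nabla f^v|^2 . \tag{C.3}$$

Call $v$ *regular* if it is a network or equals some $v^\psi$.

**Lemma C.2 (Densities of Regular Fields).** Let $v$ be regular. Then $f=f^v$ is bounded and smooth in $y$ with bounded derivatives. It tends to zero pointwise as $\tau\to-\infty$, and

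$$\partial_\tau f=\kappa(\mathcal Lf+|\nabla f|^2)-(1+\kappa)(\operatorname{div}_\varphi v+v\cdot\nabla f). \tag{C.4}$$

If $v$ is a network, then $f$ vanishes at early times, and $f$ and its spatial derivatives decay faster than any power of $|y|$. If $v=v^\psi$, then $q^v_\tau=\pi^\psi_\tau$ and $\nabla f=v$.

*Proof.* Equation (C.4) is the logarithmic form of the Fokker–Planck equation

$$\partial_\tau F=\kappa\mathcal LF-(1+\kappa)\operatorname{div}_\varphi(Fv). \tag{C.5}$$

Since the drift is Lipschitz, a probability solution is determined by its value at a finite initial time.

Let $v$ be a network that vanishes before time $\sigma$, and put $b=(1+\kappa)v$. The Feynman–Kac formula gives

$$F_\tau(y)=\mathbb E\exp\Big(-\int_\sigma^\tau\operatorname{div}_\varphi b(\hat Y)\Big),$$

where $\hat Y$ runs backward from $(\tau,y)$ with drift $-\kappa y-b$ and noise $\sqrt{2\kappa}$. The exponent is bounded, so $F$ is bounded above and away from zero.

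The noise is additive, so all derivatives of $\hat Y$ in $y$ have deterministic bounds. Hence $F-1$ and each of its derivatives are bounded by a constant times the probability that $\hat Y$ meets the support of $v$. This probability has Gaussian decay in $|y|$.

Now let $v=v^\psi$. The density $F\propto\mathsf P_{-\tau}e^\psi$ satisfies $\partial_\tau F=-\mathcal LF$ and $Fv=\nabla F$, so it solves (C.5). Thus $\pi^\psi_\tau$ and $q^v_\tau$ evolve under the same Markov kernels. Their total variation distance is nonincreasing and tends to zero at $-\infty$, so they coincide. The stated bounds follow from the formula for $F$. ∎

For admissible $v'$ and regular $v$, put $z=v'-v$ and $g=\nabla f^{v'}-\nabla f^v$. Define

$$B(v',v)=\mathrm{KL}(q_0^{v'}\|q_0^v)+\int\kappa\,\mathbb E^{v'}|z-g|^2 .$$

This is the Bregman divergence of $\Omega$.

**Lemma C.3 (Relative Entropy Production).** For every $\tau$,

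$$K(\tau):=\mathrm{KL}(q^{v'}_\tau\|q^v_\tau)=\int_{-\infty}^\tau\mathbb E^{v'}\mathsf k,\qquad \mathsf k:=(1+\kappa)z\cdot g-\kappa|g|^2 .$$

Consequently,

$$B(v',v)=\int\mathbb E^{v'}\mathsf b,\qquad \mathsf b:=\kappa|z|^2+(1-\kappa)z\cdot g .$$

*Proof.* Write $f=f^v$ and $f'=f^{v'}$. Itô's formula, (C.4) and (C.2) give

$$\begin{aligned}\frac d{d\tau}\mathbb E^{v'}f&=\mathbb E^{v'}\big[2\kappa\mathcal Lf+\kappa|\nabla f|^2+(1+\kappa)(z\cdot\nabla f-\operatorname{div}_\varphi v)\big]\\&=\mathbb E^{v'}\big[-2\kappa\nabla f\cdot\nabla f'+\kappa|\nabla f|^2+(1+\kappa)(z\cdot\nabla f+v\cdot\nabla f')\big].\end{aligned}$$

We have $K=\mathrm{KL}(q^{v'}_\tau\|\varphi)-\mathbb E^{v'}f_\tau$. Subtracting the display from (C.1) for $v'$ gives $K'=\mathbb E^{v'}\mathsf k$.

As $\tau\to-\infty$, $q_\tau^{v'}\to\varphi$ in KL divergence and $f_\tau\to0$ boundedly. Hence $K\to0$. The integrals converge absolutely, because $\int\kappa\,\mathbb E^{v'}|g|^2$ and $\int w\,\mathbb E^{v'}|z|^2$ are finite.

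Finally, $\mathsf k+\kappa|z-g|^2=\mathsf b$. ∎

The integrand $\mathsf b$ has no sign, and it contains the uncontrolled score difference $g$. The next lemma eliminates $g$ by using $K\ge0$ at every time. It is the main step of the paper.

**Lemma C.4 (Two-Sided Comparison).** For admissible $v'$ and regular $v$,

$$\mu\,D(v'\|v)\ \le\ \int m_\tau\,\mathbb E^{v'}|z|^2\ \le\ B(v',v)\ \le\ \frac4{(1+m)^2}\,D(v'\|v).$$

*Proof.* Fix $a\in[0,1)$ with $a\le\min\{\kappa,1/\kappa\}$, and put $\nu=(1-a)/(1+a)$. The condition on $a$ implies

$$4aw\le(1+a)^2. \tag{C.6}$$

Expanding the definitions gives

$$\mathsf b-\nu\mathsf k=\kappa|z|^2-\frac{2(\kappa-a)}{1+a}z\cdot g+\nu\kappa|g|^2,$$

$$\mathsf b+\nu\mathsf k=\kappa|z|^2+\frac{2(1-a\kappa)}{1+a}z\cdot g-\nu\kappa|g|^2 .$$

Minimize the first expression over $g$:

$$\mathsf b-\nu\mathsf k\ge\Big[\kappa-\frac{(\kappa-a)^2}{\kappa(1-a^2)}\Big]|z|^2=\Big[a+\frac{a(\kappa-a)(1-a\kappa)}{\kappa(1-a^2)}\Big]|z|^2\ge a|z|^2. \tag{C.7}$$

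Maximize the second over $g$, and then use (C.6):

$$\mathsf b+\nu\mathsf k\le\Big[\kappa+\frac{(1-a\kappa)^2}{\kappa(1-a^2)}\Big]|z|^2=\frac{4w-2(1+a)}{1-a^2}|z|^2\le\frac{4w}{(1+a)^2}|z|^2. \tag{C.8}$$

If $a=1$, then $\kappa=1$, $\nu=0$ and $\mathsf b=|z|^2$. So the outer inequalities in (C.7) and (C.8) still hold.

For the upper bound, take $a=m$ in (C.8) and integrate. The added term is $\nu K(0)\ge0$.

For the lower bound, take $a=m_\tau$ in (C.7). Then $\nu_\tau\in[0,1]$ is nonincreasing. For $x\in(0,1)$, the set $\{\tau:\nu_\tau>x\}$ is therefore a half-line with right endpoint $\tau_x\in[-\infty,0]$. By Fubini's theorem,

$$\int\nu_\tau\,\mathbb E^{v'}\mathsf k\,d\tau=\int_0^1K(\tau_x)\,dx\ge0 .$$

Integrating (C.7) now gives $B\ge\int m_\tau\mathbb E^{v'}|z|^2$.

Finally, (C.6) with $a=m$ gives $\mu w\le m\le m_\tau$. ∎

We also need the standard coupling estimate for ODEs (compare Benton et al., 2023).

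**Lemma C.5 (ODE Stability).** Let $v$ be $(L,M)$-Lipschitz. Let $(p_\tau)_{\sigma\le\tau\le0}$ be probability measures transported by a bounded Lipschitz velocity $\bar v$. Then

$$W_2(\rho^v,p_0)\le e^L\Big(Me^\sigma+W_2(\varphi,p_\sigma)+\int_\sigma^0\|v-\bar v\|_{L^2(p_\tau)}d\tau\Big).$$

*Proof.* Before time $\sigma$, the flow of $v$ moves each point by at most $Me^\sigma$. Couple the two flows $Y$ and $\bar Y$ optimally at time $\sigma$. Afterwards,

$$\frac d{d\tau}|Y-\bar Y|\le\mathrm{Lip}(v_\tau)|Y-\bar Y|+|(v-\bar v)(\bar Y)|.$$

Apply Grönwall's and Minkowski's inequalities. ∎

### C.2 Main Proof of Theorem 4.1

**(a)** Substitute (C.3) into the definition of $G$.

**(b)** By Lemma C.2, $v^\psi$ has terminal law $\pi^\psi$ and zero duality defect. Part (a) therefore says that $G(v)=B(v,v^\psi)$, and Lemma C.4 gives the bounds. Since $m_\tau>0$ and $q^v_\tau$ has a positive density, $G(v)=0$ holds exactly when $v=v^\psi$.

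For sharpness, take $\psi=0$ and constant $\kappa$, so that $v^\psi=0$ and $G=\Omega$.

A rotation field $v=\chi(\tau,|y|^2)\,(-y_2,y_1,0,\dots,0)$ has $\operatorname{div}_\varphi v=0$. Hence $G=\kappa\int\mathbb E^v|v|^2$.

Next take $v=\frac\kappa{1+\kappa}\nabla h$ with nonzero $h\in C_c^\infty$, switched on over a long time interval. The diffusion is ergodic with invariant law proportional to $e^h\varphi$. Under that law, $\mathbb E\operatorname{div}_\varphi v=-\frac{1+\kappa}\kappa\mathbb E|v|^2$. As the interval grows,

$$G\Big/\int\mathbb E^v|v|^2\ \longrightarrow\ \kappa+\frac{1-\kappa^2}\kappa=\frac1\kappa .$$

**(c)** By (C.5), $q^v_\tau$ is transported by $\bar v=v+\kappa e$, where $e=v-\nabla f^v$. This field is bounded and Lipschitz by Lemma C.2.

Synchronous coupling with the stationary Ornstein–Uhlenbeck process gives $W_2(\varphi,q^v_\sigma)\le(1+\|\kappa\|_\infty)Me^\sigma$. By Cauchy–Schwarz and part (a),

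$$\int_\sigma^0\kappa\|e\|_{L^2(q^v_\tau)}\le\Big(G(v)\int_\sigma^0\kappa\Big)^{1/2}.$$

Apply Lemma C.5. ∎

### C.3 Proof of Theorem 4.2

Put $\tilde A=A-\kappa$ and $\tilde C=C-(1-\kappa)$. The given objective is $\Phi_\psi-\Xi$, where by (C.2)

$$\Xi(v)=\int\mathbb E^v\big[\tilde A|v|^2+\tilde C\,v\cdot\nabla f^v\big].$$

Take $e^\psi=2+\cos y_1$, and let $F=e^f$ be the density of $\pi^\psi_\tau$ relative to $\varphi$. For a network $\xi$ and small $|\varepsilon|$, define

$$n=\operatorname{div}_\varphi\xi,\qquad j=\frac{\kappa\nabla n-\partial_\tau\xi}{1+\kappa},\qquad v^\varepsilon=\frac{\nabla F+\varepsilon j}{F+\varepsilon n}.$$

The field $v^\varepsilon$ is admissible. The pair $(F+\varepsilon n,v^\varepsilon)$ solves (C.5) and agrees with $(F,v^\psi)$ at early times. Hence $F+\varepsilon n$ is the marginal density of $v^\varepsilon$.

By Theorem 4.1(b), $G(v^\varepsilon)=O(\varepsilon^2)$. The hypothesis therefore forces $\frac d{d\varepsilon}\Xi(v^\varepsilon)|_{\varepsilon=0}=0$. Explicitly,

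$$\iint\Big[(2\tilde A+\tilde C)\nabla f\cdot j+\tilde C\,\nabla f\cdot\nabla n-(\tilde A+\tilde C)|\nabla f|^2n\Big]d\varphi\,d\tau=0 .$$

Put $p=(2\tilde A+\tilde C)/(1+\kappa)$ and $\beta=p-\tilde A-\tilde C$, so that $(1-\kappa)p-\tilde C=2\beta$. Integrate by parts in space and time, using $\partial_\tau f=-\mathcal Lf-|\nabla f|^2$. This gives

$$p(0)\int f_0\,n_0\,d\varphi+\iint n\,\Big[-\dot p\,f+\beta\big(2\mathcal Lf+|\nabla f|^2\big)\Big]d\varphi\,d\tau=0 .$$

Choosing $\xi$ supported in $\tau<0$ shows that the bracket is constant in $y$ for each $\tau$. Each $f_\tau$ is a nonconstant periodic function of $y_1$. So $f$ and $|\nabla f|^2$ are bounded, while $\mathcal Lf$ is unbounded. It follows that $\beta=0$, and then that $\dot p=0$.

The remaining boundary term gives $p(0)=0$. Hence $2\tilde A+\tilde C=\tilde A+\tilde C=0$, so $\tilde A=\tilde C=0$. ∎

## D Proofs of Theorems 4.3 and 4.4

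### D.1 Preliminaries

**Lemma D.1 (The Mirror Step).** Let $v$ be a network, $f=f^v$ and $e=v-\nabla f$. There is a bounded function $U$, smooth in $y$, such that

$$v^+=v-\frac{\eta\kappa}w\,e+\frac{2\kappa}{1+\kappa}\nabla U \tag{D.1}$$

is admissible and, for every admissible $v'$,

$$\mathcal S(v')=\mathcal S(v^+)-D(v'\|v^+)/\eta .$$

*Proof.* Define

$$\tilde v=v-\frac{\eta\kappa}{w}e,\qquad c=\eta\kappa\big(2v\cdot e+2\operatorname{div}_\varphi e-|e|^2\big)-\frac{\eta^2\kappa^2}{w}|e|^2 .$$

Completing the square in (3.2) gives

$$\eta\mathcal S(v')=\mathbb E^{v'}\Big[\eta(\psi-f_0)(Y_0)-\int\big(c+w|v'-\tilde v|^2\big)\Big].$$

By Lemma C.2, $\tilde v$ and $c$ are bounded with bounded spatial derivatives, and both vanish before some time $\sigma$. Set

$$e^{U_\tau(y)}=\mathbb E^{\tilde v}\Big[\exp\Big(\eta(\psi-f_0)(Y_0)-\int_\tau^0c\Big)\ \Big|\ Y_\tau=y\Big].$$

Then $U$ is bounded with bounded spatial derivatives. By the Feynman–Kac formula,

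$$\partial_\tau U+\kappa\mathcal LU+(1+\kappa)\tilde v\cdot\nabla U+\kappa|\nabla U|^2=c,\qquad U_0=\eta(\psi-f_0).$$

For $\tau<\sigma$ we have $e^{U_\tau}=\mathsf P_\Lambda e^{U_\sigma}$ with $\Lambda=\int_\tau^\sigma\kappa$. There, $w|v^+|^2=\kappa|\nabla U|^2\le\text{const}\cdot\kappa e^{-2\Lambda}$, which is integrable in $\tau$. Thus $v^+$ is admissible.

Under $Q^{v'}$, the drift of $U_\tau(Y_\tau)$ is

$$c-\kappa|\nabla U|^2+(1+\kappa)(v'-\tilde v)\cdot\nabla U=c+w|v'-\tilde v|^2-w|v'-v^+|^2 .$$

Integrating gives

$$\eta\mathcal S(v')=\lim_{\tau\to-\infty}\mathbb E^{v'}U_\tau-D(v'\|v^+).$$

The limit does not depend on $v'$, because $U$ is bounded and $q_\tau^{v'}\to\varphi$ in total variation. ∎

**Lemma D.2 (One-Step Inequality).** If $\eta\le(1+m)^2/4$, then every admissible $v'$ satisfies

$$D(v'\|v^+)\le D(v'\|v)-\eta B(v',v)+\eta\big[\Phi_\psi(v^+)-\Phi_\psi(v')\big].$$

*Proof.* Let $e'=v'-\nabla f^{v'}$, so that $z-g=e'-e$. By (C.3) and then (C.2),

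$$\begin{aligned}\Omega(v')-B(v',v)&=\mathbb E^{v'}f_0+\int\kappa\,\mathbb E^{v'}\big[2e'\!\cdot e-|e|^2\big]\\&=\mathbb E^{v'}f_0+\int\kappa\,\mathbb E^{v'}\big[2v'\!\cdot e+2\operatorname{div}_\varphi e-|e|^2\big].\end{aligned}$$

Comparing with (3.2) gives

$$\mathcal S(v')=\Phi_\psi(v')+B(v',v)-D(v'\|v)/\eta . \tag{D.2}$$

The upper bound in Lemma C.4 now gives $\mathcal S(v^+)\le\Phi_\psi(v^+)$. Insert this and (D.2) into Lemma D.1. ∎

### D.2 Main Proof of Theorem 4.3

**Bounds on the critic.** We have $0\le V_k\le V^\star$ by induction. This holds for $k=0$. If it holds for $k$, then Theorem 4.1(a) gives

$$\alpha\Phi_{\psi_k}(v_k^+)\le\alpha\log\int e^{\psi_k}d\varphi\le V^\star .$$

Put $a_k=\frac\eta\alpha(V^\star-V_k)\ge0$.

**The recursion.** By (C.3), $\Omega(v^\star)=\mathrm{KL}(\pi^\star\|\varphi)$. Therefore

$$\alpha\Phi_{\psi_k}(v^\star)=V^\star-\gamma P^\star(V^\star-V_k).$$

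Apply Lemma D.2 with $v'=v^\star$, and use $\alpha\Phi_{\psi_k}(v_k^+)\le V_{k+1}$. At every state,

$$D(v^\star\|v_k^+)+a_{k+1}\le D(v^\star\|v_k)-\eta B(v^\star,v_k)+\gamma P^\star a_k .$$

We average this over $s\sim d^\star$ and write $\bar a_k=\mathbb E_{d^\star}a_k$. The definition of $d^\star$ gives $\sqrt\gamma\,d^\star P^\star\le d^\star$. By (2.3) and Lemma C.2, $\mathbb E_{d^\star}D(v^\star\|v)=\|v-v^\star\|_\star^2$. Hence

$$\|v_k^+-v^\star\|_\star^2+\bar a_{k+1}\le\epsilon_k^2-\eta\,\mathbb E_{d^\star}B(v^\star,v_k)+\sqrt\gamma\,\bar a_k . \tag{D.3}$$

Lemma C.4 gives

$$\mathbb E_{d^\star}B(v^\star,v_k)\ge\bar\epsilon_k^{\,2}\ge\mu\epsilon_k^2 . \tag{D.4}$$

Let $E_k=(\epsilon_k^2+\bar a_k)^{1/2}$, and let $E_k^+$ be the square root of the left side of (D.3). Then $E_0\le E$. The triangle inequality gives $E_{k+1}\le E_k^++\zeta_k$.

**(a)** By (D.3) and (D.4), $(E_k^+)^2\le E_k^2-\eta\bar\epsilon_k^{\,2}$. Put $r_k=\sum_{k\le j<N}\zeta_j$. Since $E_k^+\le E_k$,

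$$(E_{k+1}+r_{k+1})^2\le(E_k^++r_k)^2\le(E_k+r_k)^2-\eta\bar\epsilon_k^{\,2}.$$

Sum over $k<N$.

**(b)** By (D.3) and (D.4), $(E_k^+)^2\le\theta E_k^2$. Thus $E_{k+1}\le\sqrt\theta\,E_k+\zeta_k$. Iterate, and use $\epsilon_N\le E_N$.

**(c)** For constant $\kappa\le1$ we have $\kappa/w=\mu$. Equation (D.1) then reads

$$v_k^+=(1-\eta\mu)\,v_k+\nabla\Big(\eta\mu f^{v_k}+\frac{2\kappa}{1+\kappa}U\Big).$$

Let $c_k$ be the distance from $v_k$ to the gradient fields. Distance to a linear subspace is a seminorm, so $c_{k+1}\ge(1-\eta\mu)c_k-\zeta_k$. Since $v^\star$ is a gradient field, $\epsilon_N\ge c_N$. Iterating proves the claim. ∎

### D.3 Proof of Theorem 4.4

The marginals $\pi^\star_\tau$ are transported by $v^\star$, and $\|v^\star_\tau\|_\infty\le e^\tau\ell/\alpha\le Me^\tau$. Hence $W_2(\varphi,\pi^\star_\sigma)\le Me^\sigma$.

Write $\rho=\rho^{v_k}$. Lemma C.5 and Cauchy–Schwarz give

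$$\mathbb E_{d^\star}W_2(\rho,\pi^\star)\le e^L\Big(2Me^\sigma+\bar\epsilon_k\Big(\int_\sigma^0\frac{d\tau}{m_\tau}\Big)^{1/2}\Big).$$

The action-value function $Q^\rho(s,\cdot)$ of the deployed policy is $\ell$-Lipschitz by assumption. The performance difference identity is

$$J(\pi^\star)-J(\rho)=\sum_{j\ge0}\gamma^j\,\mathbb E_{s\sim d_0(P^\star)^j}\int Q^\rho(s,a)\,(\pi^\star-\rho)(da|s).$$

Each inner integral is at most $\ell\,W_2(\rho,\pi^\star)$ in absolute value. Also $\sum_j\gamma^jd_0(P^\star)^j\le d^\star/(1-\sqrt\gamma)$. This proves the bound.

For fixed $\sigma$, the integral $\int_\sigma^0m_\tau^{-1}d\tau$ is finite, so the infimum tends to zero with $\bar\epsilon_k$. For the rates, assume the errors are below $1$. If $m>0$, the integral is at most $|\sigma|/m$, and we take $e^\sigma=\epsilon_k$. If $\kappa_\tau\asymp e^\tau$, it is $O(e^{-\sigma})$, and we take $e^\sigma=\bar\epsilon_k^{\,2/3}$. ∎
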